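# THE RESOLUTION OF INDEPENDENT READERS: EXACT FRONTIERS FOR VALIDATION FROM MOMENT-STABLE MEASUREMENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When error laws vary with the target, even independent readers leave a limit on what noisy labels can reveal. We determine this limit for $J\ge2$ conditionally independent readers whose centered errors are bounded by a small $b$. Suppose the conditional error moments are known, at nondegenerate values, on a finite-dimensional translation-invariant space $L$ of real exponential polynomials. For fixed $J$, the mean of any smooth function of a bounded log target is then either identified or ambiguous to exact order $b^\kappa$, where $\kappa=\dim L^{J-1}+\dim L-1$.

In the model of noisy validation, each reader has a constant but *unknown* exponential mean. We prove that not knowing it leaves the exponent unchanged. The minimax regret of a fixed squared-loss comparison from $n$ objects is $\Theta(b^{J(J+1)/2+2}+n^{-1/2})$. Three independent readers therefore reach $b^8$, where the previous guarantee was $b^4$. In the same model, the population law determines the log-target distribution to Wasserstein distance $\Theta(b/J^2)$, uniformly in $J$. Centering alone leaves order $b/J$.

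## 1 INTRODUCTION

Anyone who compares predictors against measured labels has to decide what to buy next: more objects, better calibration, or another reader. More objects reduce only sampling error. The other two purchases change which comparisons can be settled at all.

Anonymous (2026), called the source paper below, made this distinction precise for a positive target read with log errors of size $b$. With uncorrelated readers and stable exponential means, two worlds can share every observation and still have opposite winners, with a risk gap of order $b^3$. Third-order information lowers this floor to $b^4$. These are two points on a larger frontier. What does an arbitrary list of calibrated moments buy, and what does one more independent reader buy?

Independence identifies the target law if the errors are also independent of the target. That condition fails whenever the shape of the noise changes with the quantity being measured. Without it, $J$ centered readings identify $J$ moments of the log target, which suggests one power of $b$ per reader. Under the source paper's stability assumption, we show that the $J$th independent reader instead adds $J$ powers, for every $J\ge3$.

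**A general frontier.** For supplied power and exponential moments, one dimension formula gives the exact order of ambiguity of every smooth functional that is not identified (Theorem 1). **Self-calibration.** In the source paper's model with independent readers, the same order holds although the exponential means are unknown. This gives matching finite-sample bounds for model selection (Theorem 2). **The whole distribution.** As the panel grows, the Wasserstein ambiguity falls as $J^{-2}$ (Theorem 3).

**How does this relate to earlier results?** We take the measurement model, decision criteria and sampling lower bound from the source paper. Its best bound for independent readers is $O(b^4)$. Patton (2011) characterizes the losses whose comparisons survive a single unbiased proxy. Point identification from replicates is known under target-independent errors (Kotlarski, 1967; Capitao-Miniconi et al., 2025) or injectivity of the channel (Hu & Schennach, 2008). We assume neither. Small-error expansions give approximate corrections in regression models (Chesher, 1991; Evdokimov & Zeleneev, 2024). Approximate functional differencing gives very small biases in panels with a known likelihood (Dhaene & Weidner, 2023; Beyhum et al., 2026). Our channel is nonparametric, and our lower bounds cover every use of the observed law. For a population of unit means, the Wasserstein limit from $J$ unbiased replicates has order $1/J$ (Tian et al., 2017; Vinayak et al., 2019; Liu, 2027). One further moment restriction, with an unknown value, squares this rate.

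Several tools are classical. Multiplying independent unbiased estimates goes back to Halmos (1946), and moment-matching duality is used as in Lepski et al. (1999). Our residue sums are Hermite–Padé forms for exponentials; see Wielonsky (1997). Coman & Poletsky (2003) showed that a normalized polynomial of degree $k$ can be as small as $\exp(-\frac12k^2\log k+O(k^2))$ on the graph of $e^z$. Self-calibration also needs a nonzero slope *across* that graph, which we prove by a $p$-adic argument.

## 2 Readers, calibration spaces and comparisons

An object has input $H$, target $Y=e^T$ and readings $Z_j=T+\eta_j$, $X_j=e^{Z_j}$, for $1\le j\le J$. A *world* is a law of $(H,T,\eta)$. Two worlds are *equivalent* if they give the same law of $(H,Z)$. We write their expectations as $\mathbb E$ and $\mathbb E'$.

**Standing assumptions.** Throughout, $J\ge2$, $b\le1$ and

$$|\eta_j|\le b,\qquad \mathbb E[\eta_j\mid T,H]=0,\qquad \eta_1,\dots,\eta_J\text{ are independent given }(T,H).\tag{1}$$

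The conditional laws may differ between readers and may vary with $(T,H)$. As in the source paper's frontier, reader biases are known and have been removed.

**Supplied calibration.** Fix real numbers $s_1,\dots,s_d$, with repetitions allowed and at least two equal to zero. The *calibration space* $L$ is spanned by the functions $z^ae^{sz}$ with $a$ smaller than the multiplicity of $s$. It has dimension $d$ and contains $1$ and $z$. Let $L^k$ be the span of products of $k$ elements of $L$, and put $N_k=\dim L^k$. Then $L^k$ is the solution space of $Q_k(d/dz)u=0$ for a monic polynomial $Q_k$ with $N_k$ real zeros.

Fix a centered variable $\xi\in[-1,1]$ with infinite support. The class $\mathcal I_{L,\xi}$ satisfies (1) and

$$\mathbb E[u(\eta_j)\mid T,H]=\mathbb E\,u(b\xi)\qquad(u\in L).\tag{2}$$

The variable $\xi$ only specifies nondegenerate values for these moments. The errors need not have the law of $b\xi$.

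**Unknown calibration.** Fix $\theta\in(0,1)$. The class $\mathcal I_2$ satisfies (1), $T<0$ and

$$\mathbb E\eta_j^2=\theta b^2,\qquad \mathbb E[e^{\eta_j}\mid T,H]=G_j\quad\text{for unknown constants }G_j.\tag{3}$$

This is the source paper's second-order class with independent readers. Only the marginal variance is prescribed.

**What is to be resolved.** Fix a compact interval $I\subset(-\infty,0)$ of positive length. The *width* $\omega_b(\phi)$ is the supremum of $|\mathbb E\phi(T)-\mathbb E'\phi(T)|$ over equivalent worlds in the class with $T\in I$. A difference of two losses is such a function $\phi$.

For decisions, fix the law of $H$ and candidates $f=\bar f-w/2$, $g=\bar f+w/2$. Here $0<f_-\le\bar f(H)\le f_+<1$ and $0<w(H)\le2\min(\bar f,1-\bar f)$. Their squared-loss risks differ by

$$\Delta=2(\mathbb E[wY]-K),\qquad K=\mathbb E[w\bar f]>0.\tag{4}$$

Following the source paper, $\rho^\Delta$ is the least gap above which some error-free population rule always commits. The minimax regret of a forced choice is $\mathcal V^{\rm pop}$ given the observed law, and $\mathcal V_n$ given $n$ independent objects. These three quantities do not restrict $T$ to $I$.

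**A two-reader example.** Taylor expansion gives

$$e^{-2x/3}(e^x-1-x)=e^{-x}-1+x+x^5/810+O(x^6).$$

Take $x=-\eta_2$. Reader 1 estimates $e^x-1-x$ without bias, and (1) and (3) give the mean of the right side. Hence

$$\mathbb E\Big[X_2^{2/3}\Big(\frac{X_1}{G_1X_2}-1-\log\frac{X_1}{X_2}\Big)\Big]=(G_2-1)\,\mathbb EY^{2/3}+O(b^5).$$

The unknown third and fourth error moments have cancelled.

## 3 Products of calibrated moments set the resolution

**Theorem 1 (The frontier for supplied calibration).** *Fix $L,\xi,J,I$, put*

$$\kappa=N_{J-1}+d-1,\tag{5}$$

*and fix $\phi\in C^{\kappa+1}(I)$. In $\mathcal I_{L,\xi}$, the width $\omega_b(\phi)$ is zero if $\phi$ agrees on $I$ with an element of $L^J$. Otherwise $\omega_b(\phi)=\Theta(b^\kappa)$ as $b\to0$.*

| Supplied conditional moments | Exponent $\kappa$ |
|---|---|
| $\eta$ | $J+1$ |
| $\eta,\eta^2,\dots,\eta^r$ | $rJ+1$ |
| $\eta,e^\eta$ | $J(J+1)/2+2$ |
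| $\eta,e^\eta,e^{2\eta}$ | $J^2+3$ |
| $\eta$ and $r$ exponentials with rationally independent rates | $\binom{J+r}{r+1}+r+1$ |

Approximating $\phi$ by $L^J$ on one window of length $b$ would suggest the exponent $N_J$. That count can be wrong, because the target's location is unknown. In the third row with $J=3$, it gives 10, while the true exponent is 8.

**Theorem 2 (The frontier with unknown exponential means).** *Fix $J\ge2$ and $\theta$, and put $\kappa=J(J+1)/2+2$. The following hold in $\mathcal I_2$ for all sufficiently small $b$.*

*(a) Fix $I$ and $\phi\in C^{\kappa+1}(I)$. If $\phi$ is a polynomial of degree at most $J$, then $\omega_b(\phi)=0$. Otherwise $\omega_b(\phi)=\Theta(b^\kappa)$.*

*(b) For the fixed comparison (4) and every $n\ge1$,*

$$\rho^\Delta=\Theta(b^\kappa),\qquad \mathcal V^{\rm pop}=\Theta(b^\kappa),\qquad \mathcal V_n=\Theta(b^\kappa+n^{-1/2}).$$

*The constants and the threshold on $b$ depend on the fixed objects, including $J$, but not on $n$.*

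Two, three, four and five readers give the floors $b^5$, $b^8$, $b^{12}$ and $b^{17}$.

**Theorem 3 (Growing panels).** *There are $b_1,c,C>0$, depending only on $\theta$, such that for all $J\ge2$ and $b\le b_1$,*

$$c\,b/J^2\le\sup W_1(P_T,P'_T)\le C\,b/J^2,$$

*where the supremum is over equivalent worlds $P,P'$ in $\mathcal I_2$. The upper bound also holds for the mean of any bounded $\phi(T,H)$ that is 1-Lipschitz in $T$.*

The last statement covers absolute-error risk. Theorem 3 concerns the population law and gives no sample-size guarantee.

## 4 From one identity to matching bounds

### 4.1 One reader locates the target and the others correct it

Put $x=-\eta_J$, so that $T=Z_J+x$. For $j<J$, the difference $D_j=Z_j-Z_J=x+\eta_j$ is a reading of $x$. These readings are independent given $(T,H,\eta_J)$.

Write $\Gamma u=\mathbb E[u(\eta_J)\mid T,H]$ for $u\in L$. The map sending $u$ to the function $t\mapsto\Gamma u(t+\cdot)$ is triangular on $L$ with positive diagonal, so it is invertible. With supplied calibration, one reading therefore estimates any element of $L$ without bias. Taking products identifies $\mathbb E\phi(T)$ for $\phi\in L^J$. It also identifies $\mathbb E[e^{\lambda Z_J}p(x)]$ for $p\in L^{J-1}$.

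Let $h=1/Q_{J-1}$ and $q_\lambda(z)=\prod_{i=1}^d(z-\lambda+s_i)$. When $q_\lambda$ and $Q_{J-1}$ have no common zero, define

$$p_\lambda(x)=\sum_{Q_{J-1}(\zeta)=0}\operatorname*{Res}_{z=\zeta}\frac{e^{zx}h(z)}{q_\lambda(z)},\qquad u_\lambda(\eta)=-\sum_{q_\lambda(\zeta)=0}\operatorname*{Res}_{z=\zeta}\frac{e^{(\lambda-z)\eta}h(z)}{q_\lambda(z)}.\tag{6}$$

Allowing complex coefficients, $p_\lambda\in L^{J-1}$ and $u_\lambda\in L$. The sum of all residues of $e^{zx}h/q_\lambda$ is a divided difference of order $\kappa$ of $z\mapsto e^{zx}$. The Hermite–Genocchi formula bounds it by $C|x|^\kappa$, uniformly for $0\le\operatorname{Re}\lambda\le1$ and $|x|\le1$. Thus $e^{-\lambda x}p_\lambda(x)=u_\lambda(\eta_J)+O(b^\kappa)$. For $T<0$ this gives

$$\mathbb E[e^{\lambda Z_J}p_\lambda(x)]=\Gamma u_\lambda\cdot\mathbb Ee^{\lambda T}+O(b^\kappa).\tag{7}$$

Away from the zeros of $\Gamma u_\lambda$, identity (7) recovers the Laplace transform of $T$.

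### 4.2 The zeros reveal the unknown calibration

Now let $L=\operatorname{span}\{1,z,e^z\}$. Then

$$Q_k(z)=\prod_{m=0}^k(z-m)^{k+1-m},\qquad N_k=\binom{k+2}2,\qquad q_\lambda(z)=(z-\lambda)^2(z-\lambda+1).$$

Evaluating (6) gives $\Gamma u_\lambda=A(\lambda,G_J)$, where

$$A(\lambda,G)=h(\lambda)-h'(\lambda)-G\,h(\lambda-1).\tag{8}$$

At a zero of $A$, the target drops out of (7), leaving an approximate equation for the exponential means. Write $r_\zeta=\operatorname{Res}_\zeta(h/q_\lambda)$. Appendix B shows that this equation has slope

$$B(\lambda)=\sum_{m=0}^{J-1}m\,r_m-h(\lambda-1).\tag{9}$$

**Lemma 4 (Nonzero slope).** *(i) For every $J\ge2$, the function $A(\cdot,1)$ changes sign in $(0,1)$, and $B\ne0$ at each of its zeros there. (ii) For every $k\ge3$, $\sum_m m\operatorname{Res}_m(1/Q_k)\ne0$.*

The residues have mixed signs. Appendix C rules out exact cancellation by finding one term of strictly largest $p$-adic size.

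### 4.3 Changing one atom at a time hides the rest

For the lower bounds, each reading takes $d$ values. As the target moves along $I$, we replace these values one at a time. Each replacement changes the conditional mean of any statistic by a product of an element of $L$ and an element of $L^{J-1}$. Extrapolating the two factors from a window of length of order $b$ costs $b^{1-d}$ and $b^{1-N_{J-1}}$. There are $O(1/b)$ replacements, so the total cost is $b^{-\kappa}$. Appendix A turns this estimate into exactly equivalent worlds.

## 5 Conclusion

For independent readers with small bounded errors, the value of calibration depends on how fast its product spaces grow. Power moments give an exponent linear in the panel size. Centering together with one stable exponential mean gives a quadratic exponent, even when that mean is unknown. These results require exact stability and conditional independence, and the constants in Theorems 1 and 2 may grow quickly with $J$. Unknown calibration for larger spaces remains open.

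## A LOWER BOUNDS FOR A FIXED PANEL

In Appendices A and B, constants may depend on the fixed objects, and $b$ is sufficiently small. We write $\|\cdot\|_W$ for the supremum norm on $W$.

Let $\mathcal P_k$ be the polynomials $\Phi(x,y)$ of total degree at most $k$. Put $\Phi^\circ(x)=\Phi(x,e^x)$ and $\dot\Phi=y\,\partial_y\Phi$. For $L=\operatorname{span}\{1,z,e^z\}$, the map $\Phi\mapsto\Phi^\circ$ is a bijection from $\mathcal P_k$ onto $L^k$.

### A.1 A chain of channels

For $0\le r<d$, let $e_r\in L$ satisfy $e_r(z)=z^r+O(z^d)$. Gauss quadrature gives nodes $-1<\xi_1<\dots<\xi_d<1$ and positive weights that reproduce $\mathbb E\xi^r$ for $r<d$. For a small $\sigma>0$, call a linear functional $\Gamma$ on $L$ *admissible* if

$$\Gamma1=1,\qquad\Gamma z=0,\qquad|b^{-r}\Gamma e_r-\mathbb E\xi^r|\le\sigma\quad(r<d).$$

The functional in (2) is admissible for small $b$.

By Rolle's theorem, a nonzero element of $L$ has at most $d-1$ real zeros. So each $d$-point set $S=\{z_1,\dots,z_d\}$ carries a unique signed measure $\mathsf K_S(t)$ with

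$$\int u\,d\mathsf K_S(t)=\Gamma u(t+\cdot)\qquad(u\in L).$$

As functions of $t$, its masses $\pi_a$ belong to $L$. They solve $\sum_a\pi_a b^{-r}e_r(z_a-t)=b^{-r}\Gamma e_r$. If

$$|z_a-t-b\xi_a|\le2\sigma b\qquad(1\le a\le d),\tag{10}$$

this system is a small perturbation of the Vandermonde system for the quadrature weights. Fix $\sigma$ so that, for small $b$ and admissible $\Gamma$, condition (10) forces all $\pi_a\ge c>0$ and $|z_a-t|\le b$. We also take $\sigma$ much smaller than the gaps between nodes.

Let $t_0$ be the left endpoint of $I$. Put $t_i=t_0+i\sigma b/d$ and $W_i=[t_i,t_i+\sigma b/(2d)]$, keeping the indices with $W_i\subset I$. Start from $S_0=\{t_0+b\xi_a\}_a$. Obtain $S_{i+1}$ from $S_i$ by moving one atom right by $\sigma b$, cycling through the atoms. Then (10) holds for $S_i$ and every $t\in[t_i,t_{i+2}]$. Write $\mathsf K_i=\mathsf K_{S_i}$.

The windows are disjoint. Any law $\mu$ on $W=\bigcup_iW_i$ therefore defines a world. Draw $T\sim\mu$ independently of $H$ and, if $T\in W_i$, draw the readings independently from $\mathsf K_i(T)$. This world satisfies (1) and has calibration $\Gamma$.

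### A.2 Accurate statistics are nearly global

For a function $F$ on the finite set $(\bigcup_iS_i)^J$, put $p_i(t)=\int F\,d\mathsf K_i(t)^{\otimes J}$. Each $p_i$ belongs to $L^J$.

**Lemma 5 (Rigidity).** *If $\|p_i-\phi\|_{W_i}\le\varepsilon$ for all $i$, then, uniformly over $F$ and admissible $\Gamma$,*

$$\max_i\|p_i-\phi\|_I\le C\big(\varepsilon b^{-\kappa}+b\|\phi\|_{C^{\kappa+1}}\big).$$

*Proof.* We first record the extrapolation bound

$$\|u\|_I\le Cb^{1-N_k}\|u\|_{W_i}\qquad(u\in L^k).\tag{11}$$

Indeed, $M=\max_{r<N_k}|u^{(r)}(t_i)|$ is a norm on $L^k$, equivalent to $\|u\|_I$ uniformly in $t_i$. On $W_i$, the Taylor polynomial of degree $N_k-1$ has supremum at least $cb^{N_k-1}M$. The remainder is at most $Cb^{N_k}M$. This proves (11).

Put $\varepsilon'=\varepsilon+b^{\kappa+1}\|\phi\|_{C^{\kappa+1}}$, and let $\mathsf S$ be the shift by $\tau=|W_i|/(N_J+\kappa+1)$. Consider the operator

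$$(\mathsf S-1)^{\kappa+1}\prod_{Q_J(\zeta)=0}(\mathsf S-e^{\zeta\tau}),$$

with zeros repeated by multiplicity. It is monic in $\mathsf S$ and has bounded coefficients. It annihilates $p_i$ and maps $\phi$ to $O(\varepsilon')$. A bound $O(\varepsilon')$ on $p_i-\phi$ therefore extends to the right by one step $\tau$ at a time. After boundedly many steps,

$$|p_i-\phi|\le C\varepsilon'\quad\text{on }[t_i,t_{i+2}]\cap I.\tag{12}$$

These intervals cover $I$.

The measure $\mathsf K_i(t)-\mathsf K_{i+1}(t)$ annihilates $L$ and lives on $d+1$ points. Such measures form a one-dimensional space. So this difference equals $\ell_i(t)$ times a fixed measure, where $\ell_i\in L$ is the mass of $\mathsf K_i$ at the abandoned atom. Telescoping the tensor powers gives

$$p_i-p_{i+1}=\ell_i\,v_i,\qquad v_i\in L^{J-1}.$$

On $W_{i+1}$ we have $c\le\ell_i\le1$, so (12) gives $|v_i|\le C\varepsilon'$ there. Applying (11) to both factors yields

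$$\|p_i-p_{i+1}\|_I\le Cb^{1-d}\,b^{1-N_{J-1}}\varepsilon'=Cb^{1-\kappa}\varepsilon'.$$

There are $O(1/b)$ indices, so $\|p_i-p_j\|_I\le Cb^{-\kappa}\varepsilon'$ for all $i,j$. Combine this with (12). ∎

**The lower bound in Theorem 1.** If $\phi\notin L^J$ on $I$, its distance from $L^J$ is positive. Lemma 5 then forces $\varepsilon\ge cb^\kappa$ for every $F$.

As $F$ varies, the functions equal to $p_i$ on each $W_i$ form a subspace of $C(W)$ containing the constants. By Hahn–Banach, some signed measure of total variation one annihilates this subspace and integrates $\phi$ to at least $cb^\kappa$. Twice its positive and negative parts are probability laws $\mu,\mu'$. Their worlds give every $F$ the same mean, so they are equivalent. ∎

### A.3 Two exponential means with the same observations

Take $L=\operatorname{span}\{1,z,e^z\}$ and choose $\xi$ with $\mathbb E\xi^2=\theta$. The functional with exponential mean $G$ is admissible when $|2(G-1)/b^2-\theta|\le\sigma$. Let $\mathcal G$ be the interval on which this holds with $\sigma/2$.

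Fix $G\in\mathcal G$ and $\delta=c_1b^\kappa$. As $\mu$ varies, the observed laws generated with $G$ form a compact convex set. So do those generated with $Ge^\delta$. We claim that the two sets meet if $c_1$ is small.

Suppose they do not. The measure $\mathsf K_i$ is affine in $(t,Ge^t)$. A strictly separating $F$ therefore gives polynomials $\Phi_i\in\mathcal P_J$ with

$$p_i(t)=\Phi_i(t,e^t)>0>\Phi_i(t,e^{t+\delta})\qquad(t\in W_i).$$

Put $M=\max_i\|p_i\|_I>0$. The sign change and equivalence of norms on $\mathcal P_J$ give $\|p_i\|_{W_i}\le C\delta M$. Lemma 5 with $\phi=0$ gives $M\le Cc_1M$, a contradiction.

**Matching the prescribed variance.** For each $G\in\mathcal G$ we now have a nonempty convex set of pairs $(\mu,\mu')$ that are equivalent under $(G,Ge^\delta)$. Its graph is compact in the weak topology. In such a pair, every reader in both worlds has variance $\frac12\mathbb E(Z_1-Z_2)^2$.

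Taylor's formula gives $|2(G-1)-\mathbb E\eta_j^2|\le b^3$. The variance is thus below $\theta b^2$ at the left end of $\mathcal G$ and above it at the right end. Consider the values of $G$ that admit a pair with variance at most $\theta b^2$, and those that admit a pair with variance at least $\theta b^2$. These two sets are closed, nonempty and cover $\mathcal G$, so they meet. At a common value, a convex combination of the two pairs has variance exactly $\theta b^2$.

The same argument applies to the pairs from A.2, which are equivalent under $(G,G)$ and satisfy $\int\phi\,d(\mu-\mu')\ge cb^\kappa$. Both constructions can therefore be placed in $\mathcal I_2$.

**The lower bound in Theorem 2(a).** If $\phi\notin L^J$, use the pair from A.2. Otherwise $\phi=\Phi^\circ$, and $\dot\Phi\ne0$ unless $\phi$ is a polynomial of degree at most $J$. Build the $(G,Ge^\delta)$ pair on a subinterval where $\dot\Phi^\circ$ has no zero. Taking products of the $Z_j$ and $X_j/G$ gives $\mathbb E\Phi(T,e^T)=\mathbb E'\Phi(T,e^{T+\delta})$. Hence

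$$\mathbb E\phi(T)-\mathbb E'\phi(T)=\delta\,\mathbb E'\dot\Phi^\circ(T)+O(\delta^2),$$

which has absolute value at least $cb^\kappa$. ∎

**The lower bounds in Theorem 2(b).** Build the $(G,Ge^\delta)$ pair on an interval shorter than $\log(1/f_+)$. Its target means satisfy $y'=e^{-\delta}y$. In both worlds, add $\log\{2\bar f(H)/(y+y')\}$ to $T$ and to every reading. The worlds remain equivalent, and $Y<1$. Their contrasts are $\pm2K\tanh(\delta/2)$.

An error-free rule must abstain on their common law. A forced choice errs with probability at least $1/2$ in one of them. All three quantities are therefore $\Omega(b^\kappa)$.

For the sampling term, use the pair in Appendix A.4 of the source paper. It takes $Y=\bar f(H)+r_0S$ for a small fixed $r_0$, with an independent sign $S$ of mean $\pm1/(4\sqrt n)$. The errors are independent and equal $\pm b\sqrt\theta$ with equal probability, so both worlds lie in $\mathcal I_2$. The contrasts are opposite and of order $n^{-1/2}$, and the $n$-sample KL divergence is at most $1/4$. Pinsker's inequality gives $\mathcal V_n\ge cn^{-1/2}$. ∎

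## B UPPER BOUNDS FOR A FIXED PANEL

### B.1 Supplied calibration

By (6), $-u_\lambda(\eta)$ is the divided difference of $h(z)e^{(\lambda-z)\eta}$ at the points $\lambda-s_i$. In particular, $u_\lambda(0)$ is rational in $\lambda$ and asymptotic to a nonzero multiple of $\lambda^{-\kappa}$. Choose a line $\lambda=c_0+\mathrm iv$, with $0<c_0<1$, that avoids its zeros and the finitely many values excluded from (6). On this line, $|u_\lambda(0)|\ge c(1+|v|)^{-\kappa}$.

A divided difference of $h$ of order $d-1-r$ at these points is $O((1+|v|)^{r-\kappa})$. One of $e^{(\lambda-z)\eta}$ of order $r\ge1$ is $O(b^r)$, and that function itself equals $1+O(b)$ there. Leibniz's rule gives

$$|u_\lambda(\eta)-u_\lambda(0)|\le Cb(1+|v|)^{1-\kappa}\qquad\text{if }|\eta|\le b,\ \ b(1+|v|)\le1.$$

So $|\Gamma u_\lambda|\ge c(1+|v|)^{-\kappa}$ whenever $b(1+|v|)$ is below a small constant. Equivalent worlds share the left side of (7), and hence

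$$|\mathbb Ee^{\lambda T}-\mathbb E'e^{\lambda T}|\le Cb^\kappa(1+|v|)^\kappa.\tag{13}$$

For the remaining $v$, (13) is trivial.

Extend $\phi$ to a compactly supported $C^{\kappa+1}$ function and write $\phi(t)=\int\psi(v)e^{(c_0+\mathrm iv)t}dv$. Plancherel and Cauchy–Schwarz give $\int|\psi(v)|(1+|v|)^\kappa dv<\infty$. Integrating (13) completes Theorem 1. ∎

### B.2 Unknown exponential means

Take two worlds in $\mathcal I_2$ and put $e^\delta=G_J'/G_J$. Since $1\le G_j\le e^{b^2/2}$, we have $|\delta|\le b^2/2$. For $a+m\le J-1$, define

$$M_{a,m}=\prod_{j\le m}e^{D_j}\prod_{m<j\le m+a}D_j,\qquad\text{so that}\qquad\mathbb E[M_{a,m}\mid T,H,\eta_J]=G_1\cdots G_m\,x^ae^{mx}.$$

For equivalent worlds, $\mathbb EX_j=G_j\mathbb EY$ implies $G_j'=e^\delta G_j$ for every $j$. So for bounded $U=U(Z_J,H)$,

$$\mathbb E[U\,\Phi(x,e^x)]=\mathbb E'[U\,\Phi(x,e^{x+\delta})]\qquad(\Phi\in\mathcal P_{J-1}).\tag{14}$$

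By Lemma 4(i), there is a compact interval $\Lambda\subset(0,1)$ on which $|B|\ge c$ and at whose endpoints $A(\cdot,1)$ has opposite signs. Let $\mathcal W$ consist of the statistics $X_j$, $wX_J$ and $e^{\lambda Z_J}M_{a,m}$ with $\lambda\in\Lambda$.

**Lemma 6 (Stability).** *Fix $y_0>0$. If $\mathbb EY\ge y_0$ and the two worlds' means differ by at most $\varepsilon$ on $\mathcal W$, then $|\delta|\le C(b^\kappa+\varepsilon)$.*

*Proof.* We may assume that $\varepsilon$ is small. The means of the $X_j$ give $\mathbb E'Y\ge c$ and $G_j'/G_j=e^\delta+O(\varepsilon)$. Thus (14), with $U=e^{\lambda Z_J}$, holds up to $O(\varepsilon)$ for any $\Phi$ with bounded coefficients.

Since $G_J=1+O(b^2)$, some $\lambda\in\Lambda$ satisfies $A(\lambda,G_J)=0$. Take $\Phi$ with $\Phi^\circ=p_\lambda$, so that $\dot\Phi(0,1)=\sum_m m\,r_m$. By (7), the left side of (14) is $O(b^\kappa)$. On the right side, use

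$$\Phi(x,e^{x+\delta})=p_\lambda(x)+\delta\dot\Phi(0,1)+O(b|\delta|),\qquad A(\lambda,G_J')=-\delta h(\lambda-1)+O(b|\delta|).$$

Applying (7) in the second world now gives

$$\delta\,\{B(\lambda)+O(b)\}\,\mathbb E'e^{\lambda T}=O(b^\kappa+\varepsilon).$$

Finally, $\mathbb E'e^{\lambda T}\ge\mathbb E'Y\ge c$. ∎

**The upper bound in Theorem 2(a).** Polynomials of degree at most $J$ are identified by products of readings. For general $\phi$, Lemma 6 gives $|\delta|\le Cb^\kappa$. On the line chosen in B.1, the coefficients of $p_\lambda$ and the value $h(\lambda-1)$ are bounded. By (14) and (8), both the left side of (7) and $\Gamma u_\lambda$ differ between the worlds by $O(|\delta|)$. So (13) and its consequence remain valid. ∎

**The upper bounds in Theorem 2(b).** Suppose two worlds agree within $\varepsilon$ on $\mathcal W$ and have $\Delta\Delta'\le0$. One of them has a nonnegative contrast, and hence target mean at least $K$, because $w\le1$. Apply Lemma 6 with that world first. Since $\mathbb E[wY]=\mathbb E[wX_J]/G_J$,

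$$|\Delta|\le|\Delta-\Delta'|\le C(b^\kappa+\varepsilon).\tag{15}$$

Taking $\varepsilon=0$ bounds $\rho^\Delta$ and $\mathcal V^{\rm pop}$: commit whenever all compatible worlds have the same strict winner.

For a sample, let $\varepsilon_n$ be the largest deviation of an empirical mean from its expectation over $\mathcal W$. The statistics and their $\lambda$-derivatives are bounded, since $Z_J\le1$ and $\min\Lambda>0$. Bounding a supremum over $\Lambda$ by an endpoint value plus the integral of the absolute derivative gives $\mathbb E\varepsilon_n\le Cn^{-1/2}$.

Fix a countable family of worlds whose means on $\mathcal W$ are dense in the supremum distance. Choose the first that comes within $n^{-1/2}$ of the best fit to the empirical means, and output its winner. That world agrees with the truth within $2\varepsilon_n+n^{-1/2}$. By (15), the expected regret is at most $C(b^\kappa+n^{-1/2})$. ∎

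## C PROOF THAT THE SLOPE IS NONZERO

Put $k=J-1$ and $n_m=J-m$. Dividing (8) by $h(\lambda)$ shows that $A(\lambda,1)=0$ is the equation

$$1+\Sigma(\lambda)=\gamma(\lambda),\qquad\Sigma(z)=\sum_{m=0}^k\frac{n_m}{z-m},\qquad\gamma(z)=\frac{z^J}{\prod_{m=1}^J(z-m)}.\tag{16}$$

The function $1+\Sigma-\gamma$ has residue $J$ at 0 and residue $J-1+(-1)^J/(J-1)!$ at 1. Both are positive, so it runs from $+\infty$ to $-\infty$ on $(0,1)$. This proves the sign change.

**Small panels.** Put $\tau=1-\lambda\in(0,1)$. For $J=2$, direct evaluation gives $B=2/\{\tau^2(1+\tau)\}>0$. For $J=3$, we have $r_2>0$ and

$$r_1=\frac{2+2/\tau+1/(1+\tau)}{\tau^2(1+\tau)}>\frac1{\tau^3(1+\tau)^2(2+\tau)}=h(\lambda-1),$$

so again $B>0$.

**Choosing a prime.** For $k\ge3$ there is an odd prime $p\in(2k/3,k]$. For $k<30$, one of $3,5,7,11,17,23$ works. For $k\ge30$, use Nagura's (1952) theorem that $(n,6n/5]$ contains a prime whenever $n\ge25$, with $n=\lfloor5k/6\rfloor$. Write

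$$k=p+a,\qquad0\le2a<p,\qquad\nu=n_0+n_p=2J-p=p+2a+2.$$

Then $a+1<p$, so $p$ divides neither $J$ nor $\nu$.

Let $\lambda\in(0,1)$ solve (16). It is algebraic. For the rest of this appendix, $|\cdot|$ is an extension of the $p$-adic absolute value to $\mathbb Q(\lambda)$, with $|p|=1/p$. A *unit* has absolute value one, and $\zeta\equiv\zeta'$ means $|\zeta-\zeta'|<1$. Put $\beta=\max(1,|\lambda|)^{-3}$.

**Step 1: $\lambda\not\equiv i$ for $1\le i\le a+1$.** Otherwise $|\gamma(\lambda)|=|\lambda-i|^{-1}|\lambda-i-p|^{-1}$. Both factors exceed one, while $|1+\Sigma(\lambda)|$ is at most the larger factor. This contradicts (16).

**Step 2: reduction to one residue.** For $1\le j\le p$, let $c_j$ be the sum of the residues $r_\zeta$ over poles $\zeta\equiv j$. It is a divided difference, at those poles, of the product of $(z-\zeta')^{-1}$ over the other poles. By Leibniz's rule it is an integer combination of products of reciprocal differences between inside and outside poles. Each difference has absolute value at least one, and each outside pole occurs at least as often as its multiplicity. Hence $|c_j|\le\beta$.

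We have $r_{\lambda-1}=h(\lambda-1)$ and $r_\lambda+r_{\lambda-1}=-A(\lambda,1)=0$. Define $E$ by

$$B=-p\,r_0+p\sum_{m>p}r_m+E.\tag{17}$$

If $\lambda$ is congruent to an integer, Step 1 lets us take that integer $i$ in $\{2,\dots,p\}$. Then $i\,r_\lambda+(i-1)r_{\lambda-1}=-r_{\lambda-1}$, so $E=\sum_jj\,c_j$. Otherwise $E=\sum_jj\,c_j-h(\lambda-1)$, and $|h(\lambda-1)|\le\beta$. In both cases $|E|\le\beta$.

For $p<m\le k$, Step 1 shows that the only other pole congruent to $m$ is $m-p$. The same Leibniz expansion gives

$$|r_m|\le\beta p^{n_m+n_{m-p}-1}\le\beta p^{\nu-3}.$$

Since $\nu\ge5$, the first term in (17) strictly dominates once we prove

$$|r_0|\ge\beta p^{\nu-1}.\tag{18}$$

**Step 3: expansion at zero.** Put $z=ps$. Let $O(p^j)$ denote a number, or a power series in $s$, whose coefficients have absolute value at most $p^{-j}$. Then

$$h(z)=\text{unit}\cdot p^{-\nu}s^{-J}(1-s)^{-a-1}\{1+O(p)\}.$$

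The coefficients of $s^{J-1}$ and $s^{J-2}$ in $(1-s)^{-a-1}$ are $\binom{p+2a}a$ and $\binom{p+2a-1}a$. The first is a unit because $2a<p$. With $\varrho=\operatorname{Res}_0h$, it follows that

$$|\varrho|=p^{\nu-1},\qquad\operatorname{Res}_0\{h\,O(p^j)\}=\varrho\,O(p^j),\qquad\operatorname{Res}_0(zh)=\varrho\Big\{p\,\frac{p+a}{p+2a}+O(p^2)\Big\}.\tag{19}$$

If $\lambda\not\equiv0$, then $1/q_\lambda=\{1+O(p)\}/q_\lambda(0)$ and $|q_\lambda(0)|^{-1}=\beta$. This proves (18) in that case.

Deleting $q_\lambda$ and the term $h(\lambda-1)$ from Steps 2 and 3, and taking $\beta=1$, proves part (ii) of the lemma.

**Step 4: the case $\lambda\equiv0$.** Here $\beta=1$. Let $\Sigma_1$ be $\Sigma$ without its terms at $0$ and $p$. Put $\pi=\lambda(\lambda-p)$, $\gamma=\gamma(\lambda)$ and

$$\Xi(z)=z(z-p)\Sigma(z)=\nu z-Jp+z(z-p)\Sigma_1(z).$$

Equation (16) says $\Xi(\lambda)=\pi(\gamma-1)$, that is,

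$$\nu\lambda-Jp=\pi\{\gamma-1-\Sigma_1(\lambda)\}.$$

The right side has absolute value at most $\max(|\lambda|^{J+1},|\pi|)<|\lambda|$. Hence $|\lambda|=1/p$, and the right side is then $O(p^2)$. So $\lambda=p/2+O(p^2)$, $|\pi|=p^{-2}$ and $|\gamma|=p^{1-J}$.

The derivative of $h(z)\,z(z-p)/(z-\lambda)$ has zero residue. Write $\Xi[z,\lambda]=\{\Xi(z)-\Xi(\lambda)\}/(z-\lambda)$. Since $h'=-\Sigma h$, that derivative equals

$$h\Big\{1-\Xi[z,\lambda]-\frac\pi{(z-\lambda)^2}+\frac{\pi(1-\gamma)}{z-\lambda}\Big\}.$$

Also $1/q_\lambda=(z-\lambda)^{-2}-(z-\lambda)^{-1}+(z-\lambda+1)^{-1}$. Adding the derivative to $\pi h/q_\lambda$ gives

$$\pi r_0=\operatorname{Res}_0\,h\Big\{1-\Xi[z,\lambda]+\frac\pi{z-\lambda+1}-\frac{\pi\gamma}{z-\lambda}\Big\}.$$

The last two terms are $O(p^2)$, and $\Xi[z,\lambda]=\nu+\Sigma_1(0)(z-p/2)+O(p^2)$. By (19),

$$\frac{\pi r_0}\varrho=1-\nu-\Sigma_1(0)\frac{p^2}{2(p+2a)}+O(p^2).$$

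If $a=0$, then $1-\nu=-(p+1)$ is a unit and the rest is $O(p)$. If $a\ge1$, the rest is $O(p^2)$, and $0<\nu-1\le2p$ is not divisible by $p^2$. In both cases $|\pi r_0/\varrho|\ge1/p$. Therefore $|r_0|\ge p^\nu$, which proves (18) and Lemma 4. ∎

## D PROOF OF THE GROWING-PANEL BOUND

Absolute values are the ordinary ones again. Constants in D.1–D.3 are absolute, and $\|\Phi\|$ is the sum of the absolute coefficients of $\Phi$. Fix two equivalent worlds in $\mathcal I_2$. Since $|T-Z_J|\le b$, the upper bound is trivial for bounded $J$, so we assume that $J$ is large.

### D.1 A small polynomial with unit slope

For $\psi$ holomorphic near the discs $|z-m|\le1/2$, $0\le m\le k$, define

$$\mathsf H_k[\psi](x,y)=\sum_{m=0}^ky^m\operatorname*{Res}_{z=m}\frac{\psi(z)e^{(z-m)x}}{Q_k(z)}\in\mathcal P_k.$$

Put $F_k=\prod_{j\le k}j!=k^{k^2/2}e^{O(k^2)}$ and $\ell=\operatorname{lcm}(1,\dots,k)=e^{O(k)}$. Write

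$$\Pi_m=\prod_{l\ne m}|l-m|^{k+1-l}=\prod_{j=0}^k\ \prod_{l\le j,\ l\ne m}|l-m|.$$

The inner product equals $m!(j-m)!$ for $m\le j$, and $(j+1)!\binom m{j+1}$ for $m>j$. It is at least $2^{-j}j!$. It divides $(j+1)!\,\ell$, because $\binom m{j+1}$ divides $\ell$.

The lower bound gives $|Q_k|\ge4^{-N_k}F_k$ on the circles $|z-m|=1/2$. Hence

$$\|\mathsf H_k[\psi]\|\le e^{Ck^2}F_k^{-1}\max|\psi|,\tag{20}$$

with the maximum taken on those circles.

Expanding at $m$ shows that $\ell^k\Pi_m\operatorname{Res}_m(1/Q_k)$ is an integer. By the divisibility above, the sum in Lemma 4(ii) is an integer divided by $F_{k+1}\ell^{2k+1}$. Since it is nonzero, its absolute value is at least $e^{-Ck^2}/F_k$.

Divide $\mathsf H_k[1]$ by that sum to obtain $R$. The function $\mathsf H_k[1]^\circ$ is a divided difference of $e^{zx}$, bounded by $e^{k|x|}|x|^{N_k-1}/(N_k-1)!$. With $\epsilon_k=(b/k)^{k^2/2}$, Stirling's formula gives

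$$\dot R(0,1)=1,\qquad\|R\|\le e^{Ck^2},\qquad|R^\circ(x)|\le e^{Ck^2}\epsilon_k\quad(|x|\le2b).\tag{21}$$

### D.2 The exponential means nearly agree

For $2k\le J-1$, put

$$\Phi(x,y)=\frac1{2b}\int_{-b}^b(R\dot R)(x-s,ye^{-s})\,ds\in\mathcal P_{2k}.$$

Then $\|\Phi\|\le e^{Ck^2}$, and $|\Phi^\circ|\le e^{Ck^2}\epsilon_k$ on $[-b,b]$. For $|x|\le b$, the value $\dot\Phi^\circ(x)$ is the average of $(\dot R^\circ)^2$ over $[x-b,x+b]$, up to an error $e^{Ck^2}\epsilon_k$. That interval contains zero, where $\dot R^\circ=1$, and the derivative of $\dot R^\circ$ is at most $e^{Ck^2}$. So $\dot\Phi^\circ\ge e^{-Ck^2}$ on $[-b,b]$ for large $k$.

Taylor expansion of (14) in $\delta$, with $U=1$, now gives

$$|\delta|\le e^{C_1k^2}(\epsilon_k+\delta^2)\qquad\big(k_0\le k\le(J-1)/2\big)\tag{22}$$

for absolute constants $C_1$ and $k_0$. Enlarge $k_0$ so that $2e^{C_1k^2}\epsilon_k\le\frac12e^{-C_1(k+1)^2}$ for all $k\ge k_0$.

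Let $\bar Z$ be the mean reading. Independence and Hoeffding's lemma give $1\le\mathbb Ee^{\bar Z}/\mathbb EY\le e^{b^2/(2J)}$ in each world. Since $e^\delta=\mathbb EY/\mathbb E'Y$, we get $|\delta|\le1/(2J)\le\frac12e^{-C_1k_0^2}$ for large $J$.

Whenever $|\delta|\le\frac12e^{-C_1k^2}$, inequality (22) improves this to $|\delta|\le2e^{C_1k^2}\epsilon_k$. That implies the hypothesis at $k+1$. Induction up to $k=\lfloor(J-1)/2\rfloor$ yields, for large $J$,

$$|\delta|\le(b/J)^{J^2/10}.\tag{23}$$

### D.3 Quadratically many moments nearly agree

Now take $k=J-1$. For complex $\zeta$ with $|\zeta|=2k$, set $\Phi_\zeta=\mathsf H_k[Q_k(\zeta)/(\zeta-z)]$. Since $|Q_k(\zeta)|\le(3k)^{N_k}$, bound (20) gives $\|\Phi_\zeta\|\le e^{Ck^2}$.

The difference $e^{\zeta x}-\Phi_\zeta^\circ(x)$ equals $Q_k(\zeta)$ times the divided difference of $e^{zx}$ at $\zeta$ and the zeros of $Q_k$. For $|x|\le b$, it is at most $(3kb)^{N_k}e^{2k}/N_k!\le e^{Ck^2}\epsilon_k$. By (14) and (23), every $U(Z_J,H)$ with $|U|\le1$ satisfies

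$$|\mathbb E[Ue^{\zeta x}]-\mathbb E'[Ue^{\zeta x}]|\le e^{Ck^2}(\epsilon_k+|\delta|)\le(b/J)^{J^2/12}.$$

Put $D=\lfloor J^2/24\rfloor$. For $i\le D$, Cauchy's estimate in $\zeta$ gives

$$|\mathbb E[U(x/b)^i]-\mathbb E'[U(x/b)^i]|\le\frac{i!}{(2kb)^i}(b/J)^{J^2/12}\le(b/J)^{J^2/24}.\tag{24}$$

Let $\phi(t,H)$ be bounded and 1-Lipschitz in $t$. Jackson's linear approximation operator gives a polynomial $\sum_{i\le D}c_i(Z_J,H)(x/b)^i$ within $Cb/D$ of $\phi(Z_J+x,H)-\phi(Z_J,H)$ on $|x|\le b$. This polynomial is bounded by $Cb$ there, so $|c_i|\le C^Db$. The law of $(Z_J,H)$ is the same in both worlds. By (24),

$$|\mathbb E\phi(T,H)-\mathbb E'\phi(T,H)|\le Cb/D+(D+1)C^Db\,(b/J)^{J^2/24}\le C'b/J^2.$$

Kantorovich duality gives the upper bound on $W_1$.

### D.4 The matching lower bound

Use the single channel $\mathsf K_0$ from A.3. Its window $W_0$ has length $\sigma b/6$, and its construction does not depend on $J$. Place $N_J+1$ equally spaced points in $W_0$, including the endpoints. Some nonzero signed measure on these points annihilates the $N_J$-dimensional space $L^J$. Its normalized positive and negative parts $\mu,\mu'$ give equivalent worlds for every $G\in\mathcal G$.

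Their common error variance is continuous in $G$ and, as in A.3, crosses $\theta b^2$ on $\mathcal G$. At a crossing, both worlds lie in $\mathcal I_2$. The two supports are disjoint subsets of the grid, so

$$W_1(\mu,\mu')\ge\frac{\sigma b}{6N_J}\ge\frac{cb}{J^2}.$$

This completes Theorem 3. ∎
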